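# SHARP LOWER BOUNDS FOR CLOSEST EIGENVALUE SEARCHES IN ESTIMATING THE DISTANCE TO UNCONTROLLABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Gu, Mengi, Overton, Xia, and Zhu verifies bounds on the distance to uncontrollability of a system of order $n$ by repeatedly computing the eigenvalue of a $2n^2\times 2n^2$ matrix closest to a shift. Its quoted average cost of $O(n^4)$ presumes that $O(n)$ such computations suffice. We show that for every Hermitian state matrix with simple eigenvalues and a Gaussian input vector, with probability tending to one, each step that raises the lower bound needs $\Theta(n^2)$ of them. We then allow arbitrary shifts and arbitrary directions for the test and the search. For a well-scaled random family with $n/2$ inputs, certifying the distance to within a small $\epsilon$ takes $\Theta(\min\{n^2,n\epsilon^{-1/4}\})$ computations with high probability. Conversely, for every controllable system and any test level that is a fixed fraction of the distance, randomizing the test reduces the expected count to $O(n)$, up to a squared logarithm of the conditioning. The lower bounds concern closest eigenvalue searches, not all algorithms.

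**Key words.** distance to uncontrollability, real eigenvalue extraction, divide and conquer, average case complexity, lower bound, Sylvester equation

**AMS subject classifications.** 65F15, 93B05, 65Y20

## 1. Introduction.

For $A\in\mathbb C^{n\times n}$ and $B\in\mathbb C^{n\times m}$, consider the system $\dot x=Ax+Bu$. Its distance to the set of uncontrollable systems, introduced by Paige [11], is given by Eising's formula [4]

$$\tau=\tau(A,B)=\min_{\lambda\in\mathbb C}\sigma_n(P(\lambda)),\qquad P(\lambda)=[A-\lambda I\;\;B].\tag{1.1}$$

Gu [6] showed that $\tau$ can be bracketed by asking whether a level $\delta$ is a singular value of $P$ at two points $\lambda$ and $\lambda+\eta$. Burke, Lewis, and Overton [1] built a trisection algorithm on this test, which costs $O(n^6)$ operations with a dense eigensolver.

Gu, Mengi, Overton, Xia, and Zhu [7] reduced the test to finding the real eigenvalues of a matrix $\mathcal A$ of order $q=2n^2$. Shifted systems with $\mathcal A$ are Sylvester equations of order $2n$, so computing the eigenvalue closest to a shift is charged a cost of order $n^3$. We keep this convention. They proved that a divide and conquer search makes at most $2q+1$ such computations, and $O(\sqrt q)$ on average if the $q$ eigenvalues are independent and uniform in a disk. They noted that $\mathcal A$ need not satisfy this hypothesis, and reported experiments suggesting that the $O(\sqrt q)$ bound persists.

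The resulting figures, $O(n^4)$ on average and $O(n^5)$ at worst, have since been quoted for this method and carried over to Kreiss constants [9, 10]. We know of no earlier lower bound or average case theorem for the matrices $\mathcal A$ that arise from control systems. The example in [7] attaining $2q+1$ is an unstructured matrix.

In this paper we prove three results about these matrices.

First, the $O(n^4)$ average fails for a natural class of inputs. If $A$ is any Hermitian matrix with simple eigenvalues and $B$ is a Gaussian vector, then with probability tending to one $\mathcal A$ has at least $(1/8-o(1))n^2$ distinct real eigenvalues at every step that raises the lower bound. Each such step costs $\Theta(n^5)$, however crude the accuracy sought.

Second, at high accuracy no choice of directions or shifts restores $O(n^4)$. We give random systems with $\|A\|\le2$, $\|B\|=1$, and $\tau=\sqrt3/2$ for which, with high probability, certifying the bound $\tau-\epsilon$ takes $\Omega(\min\{n^2,n\epsilon^{-1/4}\})$ closest eigenvalue computations for all small $\epsilon$. This order is sharp, and it reaches $n^2$ at $\epsilon=n^{-4}$.

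Third, at fixed relative accuracy the expectation of [7] can be nearly recovered for every controllable system. For levels $\delta<\tau$ bounded away from $\tau$ in the relative sense, a randomized test needs on average $O(n)$ computations, up to logarithmic factors.

In section 2 we define the tests and searches. Sections 3 and 4 contain the two lower bounds, and section 5 the upper bounds. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 2. Verification schemes and searching strategies.

### 2.1. Tests in arbitrary directions.

All the tests rest on the following result.

THEOREM 2.1 (Gu [6]). *If $\delta\ge\tau$ and $0\le\eta\le2(\delta-\tau)$, then $\delta$ is a singular value of both $P(\lambda)$ and $P(\lambda+\eta)$ for some $\lambda\in\mathbb C$.*

For $x=(\alpha,\beta)\in\mathbb C^2$ put $z=\alpha+i\beta$, $w=\alpha-i\beta$, and

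$$M(x)=(A-zI)(A^*-wI)+BB^*-\delta^2I,\qquad f(x)=\det M(x).$$

We identify real vectors in $\mathbb C^2$ with complex numbers. The real zeros of $f$ are then the points $\lambda$ at which $\delta$ is a singular value of $P(\lambda)$.

A *test* $(\delta,\zeta,\theta)$ consists of a level $\delta>0$, a chord $\zeta\in\mathbb C$, and a search angle $\theta$. As in [7], we require that $\zeta$ be nonzero and not a difference of eigenvalues of $A$. Let

$$Z=\{x\in\mathbb C^2: f(x)=f(x+\zeta)=0\}.$$

The test is *negative* if $Z$ has no real point. By Theorem 2.1, applied after a rotation of $A$, a negative test *certifies* that $\tau>\delta-|\zeta|/2$. The test of [7] is $(\delta,\eta,0)$ with $\eta>0$. Chords that are not horizontal were used by Mitchell [9].

The construction of $\mathcal A$ in [7] extends as follows. Suppose first that $\theta=0$, and set

$$H_A(\alpha)=\begin{pmatrix}-(A^*-\alpha I)&\delta I\\ BB^*/\delta-\delta I&A-\alpha I\end{pmatrix}.$$

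Then $\det(H_A(\alpha)-i\beta I)=(-1)^nf(\alpha,\beta)$, and $-H_A(\bar\alpha)^*$ is similar to $H_A(\alpha)$. Hence

$$H_A(\alpha)X+XH_{A-\zeta I}(\bar\alpha)^*=0$$

has a nonzero solution exactly when $(\alpha,\beta)\in Z$ for some $\beta$.

Partition $X$ into $n\times n$ blocks. The off-diagonal block equations do not contain $\alpha$, and the condition on $\zeta$ lets us solve them for $X_{12}$ and $X_{21}$. In the diagonal equations $\alpha$ appears only as $2\alpha X_{11}$ and $-2\alpha X_{22}$. Elimination therefore gives a standard eigenvalue problem for a matrix $\mathcal A$ of order $2n^2$.

For general $\theta$ we apply this construction to $e^{-i\theta}A$, $B$, and $e^{-i\theta}\zeta$. The spectrum is

$$\Lambda(\mathcal A)=\{\alpha\cos\theta+\beta\sin\theta:(\alpha,\beta)\in Z\}.\tag{2.1}$$

The set $Z$ is finite, since each $\alpha$ admits at most $2n$ values of $\beta$. Taking a generic $\theta$ in (2.1) gives $|Z|\le2n^2$. Since $f$ has real coefficients, $Z$ and $\Lambda(\mathcal A)$ are closed under conjugation.

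### 2.2. Closest eigenvalue searches.

A *call* with shift $\nu\in\mathbb C$ returns an eigenvalue $\mu$ of $\mathcal A$ closest to $\nu$, and *clears* the closed disk with center $\nu$ and radius $|\mu-\nu|$. To conclude that a test is negative, a search must cover its search interval by cleared disks.

We ask for very little coverage. Let $\mathcal I$ be the projection onto the real axis of the field of values of $e^{-i\theta}A$. Define $N_{\min}$ as the least number of cleared disks that cover $\mathcal I\cap[-\|\mathcal A\|,\|\mathcal A\|]$. A lower bound on $N_{\min}$ applies to every rule for choosing shifts, even one that knows the spectrum in advance.

The divide and conquer search [7, Algorithm 4] makes a call at the midpoint of an interval. If the cleared disk does not cover the interval, the call *splits* it, and the search recurses on the two remaining pieces. The disks of splitting calls are pairwise disjoint, so no eigenvalue is returned by two of them. The total number of calls is

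$$N_{\rm dc}=1+2\,\#\{\text{splitting calls}\}\le4n^2+1,\tag{2.2}$$

as in [7, Theorem 3.2].

LEMMA 2.2. *Let $h\ge0$. Suppose that $\mathcal A$ has $T$ eigenvalues with imaginary parts at most $h$ in modulus, whose real parts lie in $\mathcal I$ and differ pairwise by more than $h$. Then $N_{\min}\ge T/2$.*

*Proof.* Suppose that a cleared disk with center $\nu$ and radius $r$ meets the real axis in an interval $[a,b]$ containing three of the real parts, $x_1<x_2<x_3$. By symmetry of the spectrum there is an eigenvalue $x_2+iy$ with $|y|\le h$ and $y\operatorname{Im}\nu\ge0$. Then

$$|x_2+iy-\nu|^2-r^2=(x_2-a)(x_2-b)+y^2-2y\operatorname{Im}\nu<0,$$

which is impossible. So each disk covers at most two of the real parts. ∎

## 3. Average case for Hermitian systems.

In this section $A$ is Hermitian with eigenvalues $\lambda_1<\dots<\lambda_n$, $B=b$ is a vector, and the test is $(\delta,\eta,0)$. Thus $\mathcal I=[\lambda_1,\lambda_n]$. Let $\omega_j>0$ be the squared moduli of the coordinates of $b$ in an orthonormal eigenbasis.

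Let $g$ be the smallest gap between eigenvalues. The span of the two corresponding eigenvectors contains a unit vector orthogonal to $b$. Taking $\lambda$ at the midpoint of the gap in (1.1) gives $2\tau\le g$. We assume throughout that

$$0<\eta<2\tau,\quad\text{and hence}\quad\eta<g.\tag{3.1}$$

### 3.1. Spurious real eigenvalues.

We use the secular function (compare [5])

$$F(\lambda)=\lambda+\sum_l\frac{\omega_l}{\lambda_l-\lambda},$$

with $F(\lambda_l)=\infty$. It maps each of the $n+1$ intervals of $\mathbb R\setminus\{\lambda_1,\dots,\lambda_n\}$ increasingly onto $\mathbb R$.

For real $s<t$, put $\alpha=(s+t)/2$ and choose $\beta\in\mathbb C$ with $\beta^2=\delta^2-(t-s)^2/4$. Then

$$f(\alpha,\beta)=\det\big((A-sI)(A-tI)+bb^*\big)=\det(A-sI)\det(A-tI)\,\frac{F(t)-F(s)}{t-s}.$$

The last expression requires that $s$ and $t$ not be poles. If both are poles, then $(A-sI)(A-tI)$ has nullity two and $f(\alpha,\beta)=0$. By (2.1), every solution of

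$$F(s)=F(t),\qquad F(s+\eta)=F(t+\eta),\qquad s<t,\tag{3.2}$$

therefore gives a real eigenvalue $(s+t)/2$ of $\mathcal A$, whatever the level $\delta$. In a negative test these eigenvalues are spurious, because $\beta$ is not real, but the search must still pass through them.

To count solutions, write $d_{jl}=\lambda_l-\lambda_j$ and define

$$\tilde\omega_j=\frac\eta2\big(F(\lambda_j-\eta)-F(\lambda_j+\eta)\big)=\omega_j-\eta^2\Big(1+\sum_{l\ne j}\frac{\omega_l}{d_{jl}^2-\eta^2}\Big).\tag{3.3}$$

Call a pair $2\le j<k\le n-1$ *discordant* if $(\tilde\omega_j-\tilde\omega_k)(\tilde\omega_{j+1}-\tilde\omega_{k+1})<0$.

LEMMA 3.1. *The number of solutions of (3.2) with $s,t\in\mathcal I$ is at least the number of discordant pairs.*

*Proof.* Fix $d\ge1$. There is an increasing homeomorphism $\varphi:(-\infty,\lambda_{n+1-d})\to(\lambda_d,\infty)$ with $F\circ\varphi=F$ and $\varphi(\lambda_j)=\lambda_{j+d}$. Set

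$$\psi(s)=\varphi(s+\eta)-\varphi(s)-\eta.$$

A zero $s$ of $\psi$ gives the solution $(s,\varphi(s))$.

Let $k=j+d\le n$. Since $\eta<g$ and $F$ increases between poles,

$$\psi(\lambda_j)\ge0\iff F(\lambda_j+\eta)\ge F(\lambda_k+\eta),$$
$$\psi(\lambda_j-\eta)\ge0\iff F(\lambda_j-\eta)\le F(\lambda_k-\eta).$$

If both hold, then $\tilde\omega_j\le\tilde\omega_k$. The same is true with all inequalities reversed. Thus, whenever $\tilde\omega_j\ne\tilde\omega_k$, we can fix $s_j\in\{\lambda_j-\eta,\lambda_j\}$ at which $\psi$ has the strict sign of $\tilde\omega_k-\tilde\omega_j$.

If $(j,j+d)$ is discordant, $\psi$ has a zero $s\in(s_j,s_{j+1})$, and $\lambda_1<s<\varphi(s)<\lambda_n$. For fixed $d$ these intervals are disjoint. For fixed $s$, different values of $d$ give different values of $\varphi(s)$. So the solutions are distinct. ∎

In the algorithms $\eta$ depends on $b$. We therefore need to limit coincidences between the eigenvalues for all $\eta$ at once.

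LEMMA 3.2. *Let $n\ge11$. For almost every $(\omega_1,\dots,\omega_n)$ and all $\eta\in(0,g)$, no three solutions of (3.2) have the same midpoint.*

*Proof.* Suppose that $(\alpha-r_i,\alpha+r_i)$, $i=1,2,3$, are distinct solutions. Regard the six pairs $\{\alpha\pm r_i\}$ and $\{\alpha+\eta\pm r_i\}$ as the edges of a graph on $\mathbb R$. A cycle would alternate between reflection in $\alpha$ and reflection in $\alpha+\eta$, giving a fixed point of a nonzero translation. So the graph is a forest.

For each edge, either both ends are poles of $F$ or neither is. Let $k$ edges be of the first kind. Since $\eta<g$, they belong to different indices $i$, so $k$ of the $r_i$ are confined to a finite set. This leaves at most $5-k$ continuous parameters among $\alpha,\eta,r_1,r_2,r_3$. Each of the other $6-k$ edges $\{s,t\}$ imposes the affine equation

$$1+\sum_l\frac{\omega_l}{(\lambda_l-s)(\lambda_l-t)}=0.$$

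The linear parts of these equations are independent. Indeed, the functions $1/(\lambda-s)-1/(\lambda-t)$ attached to the edges of a forest are linearly independent. A nontrivial combination of them has at most 12 simple poles and is $O(\lambda^{-2})$ at infinity. It has at most 10 zeros, so it cannot vanish at every $\lambda_l$.

The exceptional weights therefore lie in the projections of finitely many smooth manifolds of dimension at most $(5-k)+n-(6-k)=n-1$. These have measure zero. ∎

### 3.2. Gaussian input vectors.

Now let $b$ be a standard complex Gaussian vector, or a standard real Gaussian vector if $A$ is real. The $\omega_j$ are independent, with a common density, mean one, and $\mathbb E\,\omega_j^{-1/4}<\infty$.

THEOREM 3.3 (average case for the horizontal test). *Fix $a<1/8$. Let $A$ be Hermitian with simple eigenvalues and let $b$ be Gaussian. With probability tending to one as $n\to\infty$, uniformly in $A$, the following holds. For all $\delta>0$ and all $0<\eta<2\tau(A,b)$, the matrix $\mathcal A$ of the test $(\delta,\eta,0)$ has at least $an^2$ distinct real eigenvalues in $[\lambda_1,\lambda_n]$.*

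*Proof.* We show that $\tilde\omega_j$ is close to $\omega_j$ for most $j$. All estimates are uniform in $A$. Put

$$S_j=1+\sum_{l\ne j}\omega_l/d_{jl}^2,\qquad \mu_j=\mathbb E S_j=1+\sum_{l\ne j}1/d_{jl}^2.$$

In the eigenbasis, the solution of least norm of $P(\lambda_j)y=e_j$ has squared norm $S_j/\omega_j$. Hence

$$\tau^2S_j\le\omega_j\quad\text{for every }j.\tag{3.4}$$

Let $J$ consist of $\lceil\sqrt n\rceil$ indices with the largest $\mu_j$, and let $i\in J$ minimize $\omega_i$ over $J$. Then $\omega_i\to0$ in probability. The ratio $S_i/\mu_i$ is a convex combination of 1 and the $\omega_l$ with $l\ne i$. Given $i$ and $\omega_i$, each of these weights has either its original law or that law conditioned to exceed $\omega_i$. Since $t^{-1/4}$ is convex and decreasing,

$$\mathbb E(\mu_i/S_i)^{1/4}\le\mathbb E\,\omega_1^{-1/4}.$$

Together with (3.4), this gives

$$\Delta:=\max_{j\notin J}\tau^2\mu_j\le\omega_i\,\mu_i/S_i\longrightarrow0\quad\text{in probability}.$$

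Suppose that $\Delta\le1/8$ and $j\notin J$. Then $\eta^2<4\tau^2\le d_{jl}^2/2$ for all $l\ne j$, and (3.3) yields

$$0\le\omega_j-\tilde\omega_j\le2\eta^2S_j\le8\Delta\,S_j/\mu_j.$$

The average of $S_j/\mu_j$ over all $j$ has expectation one. So for each fixed $\xi>0$, the fraction of indices with $\sup_\eta|\omega_j-\tilde\omega_j|>\xi$ tends to zero in probability.

For $k>j+1$, let $\pi_\xi$ be the probability that $\omega_j-\omega_k$ and $\omega_{j+1}-\omega_{k+1}$ have opposite signs and moduli greater than $2\xi$. Then $\pi_\xi\to1/2$ as $\xi\to0$. The number of such pairs has mean $\pi_\xi n^2/2+O(n)$. Its variance is $O(n^3)$, since each indicator is independent of all but $O(n)$ others. By the preceding paragraph, all but $o(n^2)$ of these pairs are discordant for every $\eta$ in (3.1), with probability tending to one.

Lemmas 3.1 and 3.2 now give at least $(\pi_\xi/4-o(1))n^2$ distinct real eigenvalues. Choose $\xi$ with $\pi_\xi/4>a$. ∎

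COROLLARY 3.4. *For these systems, with probability tending to one, every negative step of the bisection or trisection algorithm of [7] has $N_{\min}\ge n^2/17$. With the divide and conquer search, each such step costs $\Theta(n^5)$ operations.*

*Proof.* In bisection, $\delta=\eta$. In trisection with current lower bound $l\ge0$, we have $\delta=l+\eta$. In both cases a negative test gives $\tau>\delta-\eta/2\ge\eta/2$. Apply Theorem 3.3 with $a=2/17$, Lemma 2.2 with $h=0$, and (2.2). ∎

Neither algorithm obtains a positive lower bound without a negative step. Stopping the search at the first verified real point of $Z$ does not shorten such a step, since there is no such point.

## 4. A lower bound for all directions.

The preceding obstruction uses the horizontal direction. We now construct one that survives every choice of chord and search angle.

### 4.1. Systems with circles of minimizers.

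Let $n=2m$, let $c_1,\dots,c_m$ be independent and uniform in the unit disk, and take

$$A=\bigoplus_{j=1}^m\begin{pmatrix}c_j&1\\0&c_j\end{pmatrix},\qquad B=\bigoplus_{j=1}^m\begin{pmatrix}0\\1\end{pmatrix}.\tag{4.1}$$

Each block is a translated double integrator. The distance to uncontrollability of an integrator chain is known; see, e.g., [13, Lemma B.1]. Here the squared singular values of the $j$th block of $P(\lambda)$ are $(|\lambda-c_j|\pm\frac12)^2+\frac34$. Thus $\tau=\sqrt3/2$, and the minimum is attained on $m$ circles of radius $1/2$.

For $\delta<\tau$, put $\gamma=\sqrt{\tau^2-\delta^2}$ and $\rho=\frac12+i\gamma$. Then

$$f(x)=\prod_j(s_j-\rho^2)(s_j-\bar\rho^2),\qquad s_j=(\alpha-\operatorname{Re}c_j)^2+(\beta-\operatorname{Im}c_j)^2.$$

So $f$ vanishes on circles of complex radius $\rho$. Intersecting two such circles, we find from (2.1) that $\mathcal A$ has the eigenvalue

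$$\Phi_\gamma(u,u')=\frac{\operatorname{Re}(u+u')}2+\frac{\operatorname{Im}v}{|v|}\sqrt{\rho^2-|v|^2/4},\qquad v=u'-u,$$

whenever $u=e^{-i\theta}c_j$ and $u'=e^{-i\theta}(c_k-\zeta)$.

We use this formula only for $1/4\le|v|\le3/4$ and $0\le\gamma\le1/10$. There the radicand has real part greater than $0.09$. Consequently $\Phi_0$ is real with bounded derivatives, and

$$|\Phi_\gamma-\Phi_0|\le C\gamma|\operatorname{Im}v|,\qquad \frac{\partial\Phi_0}{\partial\operatorname{Re}u},\ \frac{\partial\Phi_0}{\partial\operatorname{Re}u'}=\frac12+O(|\operatorname{Im}v|).\tag{4.2}$$

Pairs of centers nearly aligned with the search direction thus give eigenvalues very close to the real axis. We show that every direction has many such pairs, with well-separated eigenvalues.

### 4.2. Counting nearly real eigenvalues.

We use McDiarmid's inequality [8]. If a function of $k$ independent variables changes by at most $d$ when one variable is changed, then it falls below its mean by more than $t$ with probability at most $\exp(-2t^2/(kd^2))$.

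THEOREM 4.1 (all directions and shifts). *There are constants $c,\epsilon_0>0$ such that, for all sufficiently large even $n$, the system (4.1) has the following property with probability at least $1-e^{-cn}$. For every $0<\epsilon\le\epsilon_0$, every negative test $(\delta,\zeta,\theta)$ with $\delta-|\zeta|/2\ge\tau-\epsilon$ satisfies*

$$N_{\min}\ge c\min\{n^2,\;n\epsilon^{-1/4}\}.$$

*Proof.* We first restrict the parameters. If $\delta\ge\tau$, then $f$ vanishes on a real circle of radius

$$\tfrac12+\sqrt{\delta^2-\tau^2}\ge\epsilon+\delta-\tau\ge|\zeta|/2.$$

That circle has a chord $\zeta$, so the test is not negative. Hence $\delta<\tau$, and it follows that $|\zeta|<2\epsilon$ and $\gamma\le\sqrt{2\epsilon}$. Taking $\epsilon_0\le1/200$ makes both at most $1/10$.

Fix $\theta$, a chord with $|\zeta|\le1/10$, and an integer $1\le p\le\kappa m$, where $\kappa$ is a small absolute constant. Define

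$$\sigma=\frac{160\pi p}{m},\qquad S=\Big\lfloor\frac1{10\sigma}\Big\rfloor,\qquad h=\frac1{40Sp^2}.$$

For small $\kappa$,

$$\frac m{3200\pi}\le Sp\le\frac m{1600\pi},\qquad \frac\sigma h\le4p^2,\tag{4.3}$$

and the two derivatives in (4.2) are at least $1/4$ when $|\operatorname{Im}v|\le\sigma$.

*Aligned pairs.* For $1\le i\le S$ consider the cells

$$L_i=[-0.3,-0.2]\times[(i-1)\sigma,i\sigma),\qquad R_i=[0.2,0.3]\times[(i-1)\sigma,i\sigma).$$

Assign $j$ to $L_i$ if $e^{-i\theta}c_j\in L_i$, and to $R_i$ if $e^{-i\theta}(c_j-\zeta)\in R_i$. No index is assigned twice. The count in each cell is binomial with mean $16p$, so by Chebyshev's inequality it is below $p$ with probability at most $1/8$.

Let $p_i$ be the minimum of $p$ and the counts in $L_i$ and $R_i$. Then $\mathbb E\sum p_i\ge3Sp/4$, and moving one center changes $\sum p_i$ by at most one. By McDiarmid's inequality and (4.3), $\sum p_i\ge Sp/2$ except with probability $e^{-cm}$.

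Condition on an assignment with this property and on the imaginary parts of the rotated centers. Select the $p_i$ lowest indices in each of $L_i$ and $R_i$, and form all pairs $(u,u')\in L_i\times R_i$ of selected points. Their total number $K=\sum p_i^2$ satisfies

$$Sp^2/4\le K\le Sp^2.$$

The real parts of the selected points remain independent and uniform on intervals of length $1/10$.

*Separation.* Partition $\mathbb R$ into half-open intervals of length $h$. Let $V$ be the number of these intervals that contain one of the $K$ values $\Phi_0(u,u')$.

Of two different pairs, the first contains a point that is not in the second. Its value increases at rate at least $1/4$ in the real part of that point. The two values therefore share an interval with probability at most $40h\le1/K$, and

$$\mathbb EV\ge K-\binom K2\frac1K\ge\frac K2.$$

There are at most $2Sp$ selected points, and moving one changes $V$ by at most $p$. McDiarmid's inequality gives

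$$V\ge K/4\ge Sp^2/16\tag{4.4}$$

except with probability $\exp(-Sp/256)\le e^{-cm}$.

*Uniformity.* Take a net of mesh $m^{-3}$ in $(\theta,\zeta)$, with $O(m^9)$ points. For large $m$, (4.4) holds at all net points and for all $p\le\kappa m$, except with probability $e^{-cm}$.

Given $\epsilon$ and a test as in the statement, choose the nearest net point and

$$p=\lfloor\kappa\min\{m,\epsilon^{-1/4}\}\rfloor.$$

We have $p\ge1$ when $m$ is large and $\epsilon_0$ is small. By (4.2) and (4.3), each value $\Phi_0(u,u')$ at the net point has an eigenvalue of the actual matrix $\mathcal A$ within distance

$$C\gamma\sigma+Cm^{-3}\le C\kappa^2h+Cm^{-3}\le h/2.$$

The last inequality holds for small $\kappa$ and large $m$, because $h\ge cm^{-2}$.

Keep one value from each occupied interval in the most populated residue class of intervals modulo three. We obtain at least $V/3$ eigenvalues with imaginary parts at most $h/2$ in modulus and real parts more than $h$ apart.

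For small $\kappa$ these real parts lie in $[-0.1,0.1]$. This interval is contained in $\mathcal I$, because the field of values of each block is the disk of radius $1/2$ about its center, and some rotated center lies within $O(m^{-3})$ of a cell $L_i$. Lemma 2.2 gives

$$N_{\min}\ge V/6\ge Sp^2/96\ge cmp,$$

as required. ∎

## 5. Upper bounds for random directions.

Let $(A,B)$ now be any controllable pair, let $0<\delta<\tau$, and put

$$\gamma=\sqrt{\tau^2-\delta^2},\qquad \varrho=1-\delta^2/\tau^2,\qquad D=\|A\|+\|B\|.$$

Note that $\tau\le\|B\|$. At any level up to $\|B\|$ the real zeros of $f$ have modulus at most $D$, so we run the divide and conquer search on $[-D,D]$.

The Hermitian part of $M(x)$ is $M(\operatorname{Re}x)-|\operatorname{Im}x|^2I$, and $M(\operatorname{Re}x)\succeq\gamma^2I$. Therefore

$$|\operatorname{Im}x|\ge\gamma\quad\text{on the curve }\Gamma=\{x\in\mathbb C^2:f(x)=0\}.\tag{5.1}$$

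### 5.1. A random search angle.

Fix the chord and let $\theta$ be uniform. The set $Z$ does not depend on $\theta$.

LEMMA 5.1. *Let $Y\subset Z$ satisfy $|\operatorname{Im}x|\ge y$ for all $x\in Y$. Suppose that, for every $\theta$, those real parts of the corresponding eigenvalues that lie in $[-D,D]$ are contained in an interval of length $\ell$. Then the expected number of splitting calls that return one of these eigenvalues is at most $2+\sqrt{2|Y|\ell/y}$.*

*Proof.* By (2.1), each of these eigenvalues is within $h$ of the real axis with probability at most $h/y$. So the expected number of such calls with radius at most $h$ is at most $|Y|h/y$. The remaining calls clear disjoint real intervals of length greater than $2h$, all meeting an interval of length $\ell$. There are at most $2+\ell/(2h)$ of them. Minimize the sum over $h$. ∎

THEOREM 5.2. *For $0<\delta<\tau$, any admissible chord, and uniform $\theta$,*

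$$\mathbb EN_{\rm dc}\le5+6n\sqrt{D/\gamma}.$$

*Proof.* Apply Lemma 5.1 with $Y=Z$, $y=\gamma$, and $\ell=2D$, and use (2.2). ∎

COROLLARY 5.3 (sharpness). *On the event of Theorem 4.1, for $0<\epsilon\le\epsilon_0$, the minimum of $N_{\min}$ over all tests that certify the bound $\tau-\epsilon$ is $\Theta(\min\{n^2,n\epsilon^{-1/4}\})$. The upper bound holds for every system with $D\le3$ and $\tau\ge1/2$.*

*Proof.* Take $\delta=\tau-\epsilon/2$ and $|\zeta|\le\epsilon$. The test is negative and $\gamma^2\ge\epsilon/4$. Combine Theorem 5.2 with (2.2) and Theorem 4.1. ∎

### 5.2. A random chord.

Theorem 5.2 is weak when $\tau\ll D$. We reduce its dependence on $D/\tau$ to a logarithmic one by counting the points of $Z$ locally. The tools are classical: Jensen's formula, the Riesz representation [12], and the Lelong–Poincaré formula [3]. Areas on $\Gamma$ are counted with multiplicity.

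LEMMA 5.4. *For every $y>0$, the area of $\Gamma\cap\{|\operatorname{Im}x|\le y\}$ is at most $Cny^2/\varrho^2$.*

*Proof.* Write $G=(PP^*)^{-1}$, $P^+=P^*G$, $\Pi=I-P^+P$, and $J=[I\;\;0]$. Differentiation with respect to $\lambda$ and $\bar\lambda$ gives

$$\partial\bar\partial\log\det PP^*=\operatorname{tr}(GJ\Pi J^*)=\|P^+J\Pi\|_F^2,$$
$$\partial P^+=P^+JP^+,\qquad\bar\partial P^+=-\Pi J^*G.$$

The first quantity has integral $\pi n$ over $\mathbb C$, since $\log\det PP^*=2n\log|\lambda|+O(1)$ at infinity. It dominates $\tau^2\|\bar\partial P^+\|_F^2$, since $G\preceq\tau^{-2}I$. Moreover $P^+=O(|\lambda|^{-1})$, with derivatives $O(|\lambda|^{-2})$, so Stokes' theorem gives $\int\|\partial P^+\|_F^2=\int\|\bar\partial P^+\|_F^2$. Thus

$$\Psi:=\|P^+J\Pi\|_F^2+\tau^2\|P^+JP^+\|_F^2\quad\text{satisfies}\quad\int_{\mathbb C}\Psi\le2\pi n.\tag{5.2}$$

Let $E$ be a constant matrix with $\|E\|\le\delta^2/\tau$. Put $\tilde P=P-E$, and let $\tilde\Pi$ be the orthogonal projector onto its kernel. Then $\tilde P\tilde P^*\succeq\varrho^2PP^*$ and $\tilde\Pi=\Pi\tilde\Pi+P^+E\tilde\Pi$. Hence

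$$\partial\bar\partial\log\det\tilde P\tilde P^*\le\varrho^{-2}\|P^+J\tilde\Pi\|_F^2\le2\varrho^{-2}\Psi.\tag{5.3}$$

Fix $\lambda$ and choose $E=\delta^2P^+(\lambda)^*$. On the line $w=\bar\lambda$, the function $f$ equals $\phi(z)=\det(\tilde P(z)P(\lambda)^*)$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

$$|\phi(z)|^2\le\det(\tilde P\tilde P^*)(z)\,\det(PP^*)(\lambda).$$

Equality holds at $z=\lambda$, because $\tilde P(\lambda)=(I-\delta^2G(\lambda))P(\lambda)$.

Let $k(\lambda,r)$ count the zeros of $\phi$ in $|z-\lambda|\le r$. Apply Jensen's formula to $\log|\phi|$ and to $\log\det\tilde P\tilde P^*$ on the circle of radius $2r$ about $\lambda$. With (5.3), this yields

$$k(\lambda,r)\le C\varrho^{-2}\int_{\mathbb C}\log^+\frac{2r}{|z-\lambda|}\,\Psi(z)\,d^2z.$$

By (5.2), $\int k(\lambda,r)\,d^2\lambda\le Cnr^2/\varrho^2$.

Finally, $|z-\bar w|=2|\operatorname{Im}x|$, and the area of a piece of $\Gamma$ is the mean of the areas of its $z$ and $w$ projections, counted with multiplicity. For the piece in question these two areas are equal by conjugation symmetry. Its area is therefore $\int k(\lambda,2y)\,d^2\lambda$. ∎

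The next proof uses the integration by parts of Chern, Levine, and Nirenberg [2]. We write $\mathbb B(x,r)$ for a ball in $\mathbb C^2$.

LEMMA 5.5. *There is an absolute constant $R$ with the following property. Let $\zeta$ be uniform in $[0,\eta_0]^2$, let $y\ge\eta_0$, and let $\Gamma\cap\mathbb B(x_0,Ry)$ have area $dy^2$. Then*

$$\mathbb E\,|Z\cap\mathbb B(x_0,3y)|\le Cd^2\log^2(2y/\eta_0).$$

*Proof.* Translate and rescale so that $x_0=0$ and $y=1$. We first construct a plurisubharmonic function $v\le0$ on $\mathbb B(0,40)$ such that $\|v\|_{L^1}\le Cd$ and $\log|f|-v$ is pluriharmonic.

By the Lelong–Poincaré formula, the Laplacian of $\log|f|$ is a constant multiple of area measure on $\Gamma$. It dominates the entries of the complex Hessian. On $\mathbb B(0,R)$ write $\log|f|=U+H$, where $U\le0$ is the Newtonian potential of the restricted measure and $H$ is harmonic. Then $\|U\|_{L^1}\le Cd$.

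The functions $\partial_j\bar\partial_kH=\partial_j\bar\partial_k(\log|f|-U)$ are harmonic. Averaging against a fixed radial bump function bounds them by $Cd$ on $\mathbb B(0,R/2)$. For $R$ large enough, the derivative estimates for harmonic functions then show that the Taylor series of $H$ converges absolutely on $\mathbb B(0,40)$, and that its terms involving both $x$ and $\bar x$ sum to $O(d)$ there. The other terms form a pluriharmonic function. Subtracting that function and a constant $Cd$ from $\log|f|$ gives $v$.

Next, let $u\le0$ be subharmonic in $|t|<20$, and let $L$ be a segment of length $r\le1$ in $|t|\le5$. Then

$$\frac1r\int_L|u|\le C\log(2/r)\int_{|t|<1}|u|.\tag{5.4}$$

By the Riesz representation it suffices to check this when $-u$ is a positive harmonic function or a Green function. For a harmonic function, or a Green function with pole in $|t|\ge10$, it follows from Harnack's inequality. For a pole in $|t|<10$, the left side is at most $C\log(2/r)$, and the integral on the right is bounded below.

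Applying (5.4) to $v$ in each variable in turn gives

$$\mathbb E|v(x+\zeta)|\le Cd\log^2(2/\eta_0),\qquad|x|\le4.\tag{5.5}$$

Let $\chi\ge0$ be smooth, equal to one on $\mathbb B(0,3)$, and supported in $\mathbb B(0,4)$. Almost surely $Z$ is finite, so $f(\cdot+\zeta)$ vanishes identically on no component of $\Gamma$. Counting its zeros on the normalization of $\Gamma$ and integrating by parts, we get

$$|Z\cap\mathbb B(0,3)|\le\int_\Gamma v(x+\zeta)\,\frac i\pi\partial\bar\partial\chi\le C\int_{\Gamma\cap\mathbb B(0,4)}|v(x+\zeta)|\,d\,\mathrm{area}(x).$$

Take expectations and use (5.5). ∎

THEOREM 5.6 (every controllable system). *Let $0<\delta<\tau$ and $0<\eta_0\le\gamma$. Choose $\zeta$ uniformly in $[0,\eta_0]^2$ and $\theta$ uniformly and independently. Then*

$$\mathbb EN_{\rm dc}\le\frac{Cn}{(1-\delta^2/\tau^2)^2}\,\log^2\frac{2D}{\eta_0}.$$

*Proof.* By Lemma 5.1, the points of $Z$ with $|\operatorname{Im}x|\ge D$ account for $O(n)$ splitting calls on average. By (5.1), every other point satisfies $y\le|\operatorname{Im}x|<2y$ for one of the $O(\log(2D/\gamma))$ scales $y=2^k\gamma<D$, $k\ge0$.

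Fix such a scale and tile $\mathbb R^2$ by squares $Q$ of side $y$. Let $Y_Q$ consist of the points at this scale with $\operatorname{Re}x\in Q$. Given $\zeta$, Lemma 5.1 with $\ell=\sqrt2y$ bounds their expected contribution by $4\sqrt{|Y_Q|}$.

The set $Y_Q$ lies in the ball of radius $3y$ about the center of $Q$. Lemma 5.5 therefore gives

$$\mathbb E\sqrt{|Y_Q|}\le Cd_Q\log(2y/\eta_0),$$

where $d_Qy^2$ is the area of $\Gamma$ in the concentric ball of radius $Ry$. These balls have bounded overlap and lie in $|\operatorname{Im}x|\le Ry$. Hence $\sum_Qd_Q\le Cn/\varrho^2$ by Lemma 5.4. Sum over the scales and use (2.2). ∎

For example, $\delta=\eta_0=\tau/2$ certifies a lower bound within a constant factor of $\tau$ in $O(n^4\log^2(2D/\tau))$ expected operations. This applies in particular to the systems of section 3.

## 6. Concluding remarks.

The average case theorem of [7] for independent eigenvalues is not in question. Theorem 3.3 shows that it does not transfer to the matrices $\mathcal A$ in general. Theorem 5.6 recovers it up to logarithms for levels a fixed fraction below $\tau$, and Theorem 4.1 shows that no choice of directions recovers it uniformly in the accuracy.

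### 6.1. Scope of the lower bounds.

Returning the $k$ closest eigenvalues at each call lowers our bounds on the number of calls by at most a factor $O(k)$. Indeed, by the proof of Lemma 2.2, a disk covering $r$ of the real parts has at least $r-2$ eigenvalues in its interior.

The bounds do not apply to methods that avoid searching the spectrum of $\mathcal A$, such as the interpolation certificates of [10]. Both families of examples are also easy for a method that recognizes their Hermitian or block structure.

### 6.2. Open questions.

We have not determined the average cost of the original test when $A$ has independent Gaussian entries. Section 5 does not treat levels $\delta\ge\tau$. Finally, Corollary 5.3 settles the dependence on accuracy for well-scaled systems, but the factor $\varrho^{-2}$ in Theorem 5.6 may be far from optimal. By Theorem 4.1, its exponent cannot be reduced below $1/4$.
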